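# The Optimal Size of Symmetry-Breaking Communication in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share a policy must break symmetry before they can divide up work. Morris, Barrett and Pretorius proved that graph neural networks (GNNs) with random noise or unique IDs let identical agents target any multiset of actions. Their construction spends $n+1$ layers on separating $n$ agents. We ask how large such a network has to be. For ReLU GNNs with sum aggregation and noise, we show that $O(\sqrt n)$ neurons can replace these layers, and that $\Omega(\sqrt n)$ are necessary whatever the weights. For failure probability $\delta$, the optimal size is $\min\{\sqrt{n+\log(1/\delta)},n\}$ up to a factor $O(\log^2 n)$. If the agents' local actor network is not counted, one communication network of size $O(\log(n/\delta))$ serves every task on every graph with at most $n$ nodes. This is also optimal, unless $\delta$ is exponentially small in a power of $n$.

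## 1 Introduction

Parameter sharing is the usual way to scale cooperative multi-agent reinforcement learning (MARL). Its drawback is that agents in identical situations produce identical outputs, even when the task needs them to take different roles. Communicating through a GNN does not help by itself, because GNNs are equivariant.

Morris, Barrett and Pretorius [16] removed this obstacle by appending noise or IDs to the observations. Building on Abboud et al. [2], they proved that the augmented networks approximate every equivariant function (their Theorems 2 and 4). More generally, these networks can place any prescribed multiset of actions on each orbit of the communication graph (their Theorems 3 and 5). The proof first identifies the orbits, and then uses $n+1$ further layers to hand out the actions one agent at a time. The authors remark that richer readouts would save layers.

Later work extends the class of targets [10, 14] and ranks agents by broadcasting all $n$ random numbers [19]. To our knowledge, no network of sublinear size was known for the symmetry-breaking step, and neither was a lower bound on its size.

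In this paper we give both. We also determine how much of a universally expressive network must be devoted to communication. With failure probability $\delta$ and $L=\log(n/\delta)$, the optimal sizes with noise are as follows.

| Problem | Optimal size | Range |
|---|---|---|
| Symmetry breaking, all neurons counted | $\Theta(\sqrt n)$ | $L\le n/\log^4 n$ |
| | $\sqrt{n+L}$, within a factor $O(\log^2n)$ | $L\le n^2$ |
| | $\Theta(n)$ | $L\ge n^2$ |
| All tasks, local actor not counted | $\Theta(L)$ | $L\le (n/\log n)^{1/3}$ |

Our constructions produce the target actions exactly. Our lower bounds allow arbitrary real weights and messages of unlimited precision. We also give bounds for unique IDs.

## 2 Background

**Multi-Agent Reinforcement Learning.** We consider one time step of a cooperative problem in which all agents share their parameters. As in [16], the question is which joint actions a model can express, so training plays no part.

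**Graph Neural Networks.** Agents are the nodes of a communication graph, and $N(i)$ is the set of agents with an edge to $i$. A GNN updates each node from its own state, an aggregate over $N(i)$, and a readout over all nodes. We write $\mathcal G_n$ for the graphs, possibly directed, with at most $n$ nodes and with observations $o_i$ from a fixed finite set of vectors.

With *random node initialization* (RNI), agent $i$ also receives an independent uniform $x_i\in[0,1)$. With *unique IDs*, the $x_i$ are arbitrary distinct elements of $\{0,\dots,n-1\}$.

Throughout, $n\ge2$, $0<\delta\le1/3$ and $L=\log(n/\delta)$. Logarithms have base 2, and implied constants are absolute.

## 3 The Cost of Expressive Communication

### 3.1 ReLU Graph Decision Networks

A graph decision network [16] is a GNN followed by a shared local actor. To measure its size, we define a *network of size $U$* to be a sequence of $U$ *units*. Unit $t$ forms an affine function $u_t(i)$ of agent $i$'s inputs and earlier values $z_1(i),\dots,z_{t-1}(i)$, with real weights shared by all agents. Its value $z_t(i)$ is one of

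$$\sigma(u_t(i))=\max\{u_t(i),0\},\qquad \sum_{j\in N(i)}u_t(j),\qquad \sum_{j}u_t(j).$$

We call these ReLU units, *aggregations* and *readouts*. A GNN with sum aggregation, sum readout and ReLU perceptrons has this form. Its size is the total number of hidden neurons and message coordinates.

By default the output is an affine function of the inputs and unit values, so the size includes the actor. A *free actor* is instead any measurable function of the agent's own inputs and unit values, and is not counted.

### 3.2 Coordination Problems

A *task* assigns to each $G\in\mathcal G_n$ a nonempty set $Y(G)\subseteq\mathbb R^{V(G)}$ of acceptable joint actions, compatibly with isomorphisms. A model solves it *with error $\delta$* if, for every $G$, the joint output lies in $Y(G)$ with probability at least $1-\delta$. Equivariant functions and the orbit-wise multisets of [16] are tasks. So are requirements that multisets cannot express, such as properly 2-colouring an even cycle.

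In *role assignment*, $n$ identical agents on the edgeless graph, or on the complete graph, must give outputs that round to a permutation of $0,\dots,n-1$. This is Theorem 3 of [16] with one orbit, these $n$ labels and $\epsilon<1/2$, where all agents must be right at once.

The general symmetry-breaking step is *splitting*. Here $n'\le n$ agents are partitioned into groups. A group of size $s$ owns an integer interval $[a,a+s)$, these intervals partition $[0,n')$, and each agent receives the pair $(a,s)$ of its group. A *splitter* is a network without aggregations that gives the members of each group the integers of its interval, one each.

A splitter replaces the selection layers of [16] on every graph. Indeed, fix an order on the orbits of each isomorphism class. The class and the pair $(a,s)$ of a node's orbit are then equivariant integer functions, which the first stage of their construction supplies after rounding. After splitting, the actor looks up the action indexed by the class and the agent's integer.

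### 3.3 Small Expressive Graph Decision Networks

All proofs are in Appendix B.

**Random Node Initialization.** Our main result is that splitting needs far fewer neurons than there are agents.

**Theorem 1.** *There is a splitter with RNI that has error $\delta$, constant width, and size*

$$O\big(\min\{\sqrt n+\sqrt L\log^2n,\ n\}\big).$$

*Within the same size bound, actor included, $n$ identical agents can output any prescribed multiset of $n$ reals exactly, with error $\delta$. For $\delta=1/3$ and $\log^3n\le p\le\sqrt n$, there is also a splitter with $O(p)$ readouts and size $O(n/p)$.*

The groups split in parallel by coin flips. The counts they need occupy about $n$ bits in total, and one sum readout can carry $\sqrt n$ of these bits. Each agent unpacks only the readout that concerns it. The next theorem shows that this balance is the best possible.

**Theorem 2.** *For large $n$, a network with RNI that solves role assignment with error $\delta$ has size*

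$$U=\Omega\big(\min\{\sqrt{n+L},\ n\}\big).$$

*If $p$ of its units are aggregations or readouts, then $pU=\Omega(n)$.*

The bounds $U=\Omega(\sqrt n)$ and $pU=\Omega(n)$ hold even for i.i.d. noise of any law and dimension. They also hold for arbitrary readout functions, each broadcast number counting as one unit. This covers the argmax readout of [16].

We now turn to arbitrary tasks. All dependence on the task can be moved into the actor.

**Theorem 3.** *There is one network with RNI, of size*

$$O\big(\min\{L,\ \sqrt n+\sqrt L\log^2n,\ n\}\big),$$

*that solves every task on $\mathcal G_n$ with error $\delta$ when followed by a suitable free actor. The actor can be a ReLU perceptron. The bound $O(L)$ is attained with one aggregation and one readout.*

**Theorem 4.** *For large $n$ there is a task on $\mathcal G_n$ such that every network with RNI and a free actor that solves it with error $\delta$ has size*

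$$\Omega\big(\min\{L,(n/\log n)^{1/3}\}+\min\{\sqrt L,n\}\big).$$

The dependence on $\delta$ in both lower bounds has one source. Three agents with the same ReLU activation pattern affect the readouts only through the sum of their noise, so no actor separates them reliably. We show that small networks cannot make this event very rare.

**Unique Node Identifiers.** IDs make role assignment trivial, but they do not make splitting much cheaper.

**Theorem 5.** *With unique IDs and no error:*

1. *The smallest splitter has size between $\Omega(\sqrt n)$ and $O(\sqrt n\log^{5/2}n)$.*
2. *With a free actor, one network of size $O(\log n)$ serves every task on $\mathcal G_n$, and some Boolean invariant function needs size $\Omega(\log n)$.*

*The same bounds hold for one-hot IDs.*

## 4 Conclusion

At ordinary failure probabilities, breaking symmetry among $n$ agents takes $\Theta(\sqrt n)$ neurons. Universally expressive communication in front of an unrestricted actor takes $\Theta(\log(n/\delta))$.

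Three gaps remain. Theorems 1 and 2 differ by up to $O(\log^2n)$ for $n/\log^4n<L<n^2$. Theorems 3 and 4 differ polynomially inside the range $(n/\log n)^{1/3}<L<n$. Splitting with IDs is settled only up to logarithms.

Our lower bounds do not cover attention, and their dependence on $\delta$ is proved for one uniform noise coordinate. Our constructions use large weights and high-precision messages, and we make no claim that training finds them.

## References

1. A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
2. R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
3. L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. FOCS, 1986.
4. P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.
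5. J. Capetanakis. Tree algorithms for packet broadcast channels. IEEE Trans. Inf. Theory, 1979.
6. B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
7. R. Dudley. Central limit theorems for empirical measures. Ann. Probab., 1978.
8. M. Fredman, J. Komlós. On the size of separating systems and families of perfect hash functions. SIAM J. Algebraic Discrete Methods, 1984.
9. P. Goldberg, M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
10. L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
11. M. Grohe. The descriptive complexity of graph neural networks. arXiv:2303.04613, 2023.
12. J. Kang, W. Yu. Minimum feedback for collision-free scheduling in massive random access. IEEE Trans. Inf. Theory, 2021.
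13. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.
14. H. Lawrence, V. Portilheiro, Y. Zhang, S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. ICLR, 2025.
15. A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
16. M. Morris, T. D. Barrett, A. Pretorius. Universally expressive communication in multi-agent reinforcement learning. NeurIPS, 2022.
17. M. Morris, B. Cuenca Grau, I. Horrocks. Orbit-equivariant graph neural networks. ICLR, 2024.
18. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
19. R. Patil, J. Malegaonkar, H. Christensen. Randomness is sometimes necessary for coordination. arXiv:2605.06825, 2026.
20. G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.
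21. H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
22. R. Zhang, R. Combes, S. Yang. Symmetry breaking over multiway channels. arXiv:2611.09466, 2026.

## A Full Background

### A.1 Expressivity and Related Work

Abboud et al. [2] obtain universality with embedding dimension polynomial in $n$ and $1/\delta$. Gonon et al. [10] cover measurable targets with continuous features and give rates for smooth ones. Their scheme turns noise into names and then applies one aggregation and one readout. Theorem 3 implements that scheme, for finite observation sets, in logarithmic size. Grohe [11] relates polynomial-size GNNs with RNI to threshold circuits, and Nerem et al. [18] prove limits for uniformly Lipschitz networks across graph sizes.

Aamand et al. [1] bound the size needed to simulate the Weisfeiler-Lehman test, which neither breaks symmetry nor is universal. Loukas [15] proves lower bounds when states have a bounded number of bits.

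Morris et al. [17] and Lawrence et al. [14] study which symmetry-breaking functions and distributions can be represented. Patil et al. [19] study role assignment as a generalized XOR game. Zhang et al. [22] study symmetry breaking over noisy channels.

### A.2 Tools

We borrow bit extraction from [4], packing data into square-root many words from [20], and splitting by coin flips from [5]. Lemma 3 adapts the counting bound for perfect hashing [8], which was applied to scheduling in [12]. Lemma 7 uses Dudley's packing argument [7], in the spirit of [13]. Lemma 8 follows the large-rectangle method for set disjointness [3].

We use two standard facts.

**Sign vectors.** A list of $N$ affine functions on $\mathbb R^D$ takes at most $(2N+1)^D$ sign vectors in $\{-,0,+\}^N$. A list of $N\ge D\ge1$ polynomials of degree at most $d\ge1$ on $\mathbb R^D$ takes at most $(8edN/D)^D$ [21, 9].

**Lindsey's lemma** (see [6]). For $A,B\subseteq\{0,1\}^b$, we have $\big|\sum_{\alpha\in A,\beta\in B}(-1)^{\langle\alpha,\beta\rangle}\big|\le2^{3b/2}$.

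## B Proofs

We describe networks as programs run by every agent, with loops of fixed length unrolled. The following conventions apply.

**Tests.** We allow units $\mathbf 1[u>0]$, and at the end replace each by $\sigma(\nu u)-\sigma(\nu u-1)$. A run is unchanged unless the argument of some test in the original run lies in $(0,1/\nu)$. For each of the finitely many instances, the probability of this tends to $0$ as $\nu\to\infty$. We choose $\nu$ to make it at most $\delta/2$. With IDs there are finitely many runs, and a large $\nu$ changes none of them.

**Conditional assignments.** All values are bounded, by induction over the units. If $b\in\{0,1\}$ and $|u|\le\Lambda$, then $bu=\sigma(u+\Lambda(2b-1))-\Lambda b$. Hence an affine assignment conditional on a test costs $O(1)$ units. So does a sum over the agents that pass a test.

**Digits.** Comparing and subtracting reads the binary digits of a number from the top, at $O(1)$ units each. The digits of $x_i$ thus provide independent fair bits. Long division of an integer below $n$ by a constant costs $O(\log n)$ units. For a constant $B$ and a $b$-bit integer $q$, multiplying a register by $B^q$ costs $O(b)$ units: multiply by $B^{2^j}$ whenever digit $j$ is 1.

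**Tables.** Any table $A_0,\dots,A_{n-1}$ of reals can be read at an integer $r$ with $O(\sqrt n)$ units. Let $w=\lceil\sqrt n\rceil$, pad the table with zeros, and write $r=we+f$ with $0\le e,f<w$. Compute all indicators $\mathbf 1[e=j]$ and $\mathbf 1[f=k]$. Each $u_k=\sum_jA_{wj+k}\mathbf 1[e=j]$ is affine in them, and $A_r=\sum_k\mathbf 1[f=k]\,u_k$.

### B.1 Theorem 1

The first lemma lets many groups count at once.

**Lemma 1.** *Let $K,\ell\ge1$ be integers and let $\lambda\ge1$. Suppose that each agent in a flagged set holds an address $d_i\in\{0,\dots,K-1\}$ and an integer $v_i\ge0$, and that every total $T_d=\sum_{i:d_i=d}v_i$ is below $2^\ell$. Then each flagged agent can obtain $T_{d_i}$ and $\sum_{d<d_i}T_d$ using $O(\lambda\sqrt{K\ell}+\ell)$ units, of which $O(1+\sqrt{K\ell}/\lambda)$ are readouts.*

*Proof.* Put $w=\lceil\lambda\sqrt{K/\ell}\rceil$ and $k=\lceil K/w\rceil$. With $k$ conditional subtractions, write $d_i=we_i+f_i$, where $0\le f_i<w$. With $w$ conditional multiplications by $2^\ell$, compute $v_i2^{\ell f_i}$. For each $e<k$, take the two readouts

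$$\sum_{i:e_i=e}v_i2^{\ell f_i}=\sum_{f<w}T_{we+f}\,2^{\ell f}\qquad\text{and}\qquad\sum_{i:e_i<e}v_i,$$

and let the agents with $e_i=e$ store them.

There are no carries in the first sum, so its base-$2^\ell$ digits are the totals. Each agent reads the $w\ell$ bits of its stored word and reassembles the totals one at a time. It keeps the total with $f=f_i$, and adds those with $f<f_i$ to the second stored number.

This uses $O(k+w\ell)$ units and $2k$ readouts. Finally, $k\le1+\sqrt{K\ell}/\lambda$ and $w\ell\le\lambda\sqrt{K\ell}+\ell$. ∎

The second lemma handles the last few agents by splitting groups at their mean. A ReLU unit cannot multiply $x_i$ by a variable group size, so we maintain this product incrementally.

**Lemma 2.** *Groups whose intervals lie in $[0,m)$ can be split completely with $O(m)$ units, tests included, whenever the $x_i$ are distinct.*

*Proof.* Besides its current pair $(a,s)$, each agent keeps lagging copies $a'\le a$ and $s'\ge s$, together with $y=s'x_i$ and $w=(m+1)^{-a'}$. Initially $a'=0$ and $s'=m$. Repeat the following $3m$ times.

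1. If $s'>s$, decrease $s'$ by 1 and $y$ by $x_i$. If $a'<a$, increase $a'$ by 1 and divide $w$ by $m+1$.
2. Call an agent *ready* if $s'=s\ge2$ and $a'=a$. Read out the sum $W$ of $w$ over the ready agents. A ready agent is *chosen* if $(m+1)w>W$.
3. Read out the sum $X$ of $x_i$ over the chosen agents, and then the number $c$ of chosen agents with $y\le X$. These agents take the pair $(a,c)$. The other chosen agents take $(a+c,s-c)$.

The members of a group agree on $a,s,a',s'$, so they are ready together. Since there are at most $m$ agents, the chosen agents are exactly the ready group with least $a$, if there is one. For them, $y\le X$ says that $x_i$ is at most the group mean. Hence $1\le c<s$, and at most $m-1$ iterations perform a split.

Suppose that an agent ends with $s\ge2$. In every iteration without a split it was not ready, so step 1 changed its $a'$ or $s'$. That happens at most $2(m-1)$ times. This accounts for fewer than $3m$ iterations, a contradiction. ∎

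**Proof of Theorem 1.** Lemma 2 with $m=n$ gives size $O(n)$. For the other bounds, fix $\lambda\ge1$.

We work in *stages*. At the start of a stage at most $m$ agents are *active*, and their intervals partition an initial segment of $[0,m)$. Each agent also holds a shift $\Delta$, initially 0. The shifted intervals $[a+\Delta,a+\Delta+s)$ always subdivide the original ones, and the final output is $a+\Delta$. A stage reduces $m$ to $\lfloor m/2\rfloor$.

*The phases of a stage.* Call a count $c$ *balanced* for size $s$ if $s/4\le c\le3s/4$. There is a constant $\gamma>0$ such that, for all $s\ge2$, a sum of $s$ fair bits is unbalanced with probability at most $2^{-\gamma s}$. Indeed, this probability is below 1 for each $s\ge2$, and at most $2e^{-s/8}$ by Hoeffding's inequality.

Let $S_h=(4/3)^h$ and $H=\lceil\log_{4/3}m\rceil$. For $h=H-1,\dots,0$, phase $h$ treats the active groups with $S_h<s\le S_{h+1}$. Put

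$$g=\lceil S_h\rceil,\qquad K=\lfloor m/g\rfloor,\qquad t=\left\lceil\frac{4(h+1)^2(m+4L)}{\gamma m}\right\rceil,\qquad \ell=t(h+1).$$

Treated groups own disjoint intervals of length at least $g$. Their addresses $d=\lfloor a/g\rfloor$ are therefore distinct and below $K$. Each member draws $t$ fresh bits $\beta_{ik}$ and sets $v_i=\sum_{k<t}\beta_{ik}2^{(h+1)k}$. As $s<2^{h+1}$, Lemma 1 applies, and the base-$2^{h+1}$ digits of a group's total are its counts $c_k=\sum_i\beta_{ik}$.

Each member scans this total and its own $v_i$, using $O(\ell)$ units, and selects the first balanced count $c_k$. It takes the pair $(a,c_k)$ if $\beta_{ik}=1$, and $(a+c_k,s-c_k)$ otherwise. Both new groups have size at most $S_h$. If no count is balanced, the group is *stuck*. It is then too large for all later phases of the stage. By induction, after phase 0 every active agent is stuck or alone in its group.

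*Few agents are stuck.* Condition on the earlier phases. A fixed collection of treated groups with more than $m/(4(h+1)^2)$ members is entirely stuck with probability at most $2^{-m-4L}$, by the choice of $t$. There are at most $2^m$ collections. So, except with probability $2^{-4L}$ per phase, the number of stuck agents in the stage is at most

$$\sum_{h\ge0}\frac{m}{4(h+1)^2}<\frac m2.$$

*Compaction.* Apply Lemma 1 to the active agents with $K=m$, $\ell=1$, $d_i=a$ and $v_i=\mathbf 1[s=1]$. Each stuck agent learns the number of singletons to its left, subtracts it from $a$, and adds it to $\Delta$. The singletons become inactive. The remaining intervals partition an initial segment of $[0,\lfloor m/2\rfloor)$.

*Size.* In phase $h$,

$$\ell=O\big((h+1)^3(1+L/m)\big),\qquad K\ell=O\big((m+L)(h+1)^3(3/4)^h\big).$$

The series $\sum_h(h+1)^{3/2}(3/4)^{h/2}$ converges. Including the address computations and compaction, a stage therefore uses

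$$O\big(\lambda\sqrt{m+L}+(1+L/m)\log^4n\big)\text{ units},\qquad O\big(\sqrt{m+L}/\lambda+\log n\big)\text{ readouts}.$$

Start from $m=n$, run stages while $m>m_*=\sqrt L\log^2n$, and finish with Lemma 2. Over the $O(\log n)$ stages, $\sum\sqrt m=O(\sqrt n)$ and $\sum1/m\le2/m_*$. Since $\log^5n=O(\sqrt n)$, the totals are

$$O\big(\lambda(\sqrt n+\sqrt L\log n)+m_*\big)\text{ units},\qquad O\big(\sqrt n/\lambda+m_*\big)\text{ readouts}.$$

Taking $\lambda=1$ gives the first size bound. Taking $\delta=1/3$ and $\lambda=\sqrt n/p$ gives the trade-off.

*Error and width.* There are at most $2n^2$ phases, so the program fails with probability at most $2n^2(\delta/n)^4\le\delta/2$. Removing the tests adds at most $\delta/2$. Every loop reads digits one at a time and keeps $O(1)$ registers, so the program can be laid out in layers of constant width.

For identical agents, use the single group $(0,n)$ and read the target multiset from a table. ∎

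### B.2 Theorem 2

On the edgeless graph, aggregations vanish. On the complete graph, an aggregation is a readout minus the agent's own summand. We may thus assume that there are only ReLU units and $p\le U$ readouts.

For $\theta\in\mathbb R^p$, the *local run* on $(x,\theta)$ evaluates one agent with input $x$, using the entries of $\theta$ in place of the readouts. Write $u_t(x,\theta)$ for the argument of unit $t$. The true readout vector is the unique solution of

$$\theta_t=\sum_iu_t(x_i,\theta)\quad\text{for every readout }t,\tag{1}$$

because $u_t$ depends only on earlier readouts.

The *pattern* $\pi(x,\theta)$ records which ReLU units have positive argument. Prescribing the pattern before unit $t$ makes $u_t$ affine in $(x,\theta)$. Hence the pattern is determined by the signs of fewer than $2^U$ fixed affine functions, and the set of $(x,\theta)$ with a given pattern is convex.

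**Lemma 3.** *Fix a list of $2m$ inputs. Call an $m$-subset of the list good if, for some $\theta$, its local outputs round to a permutation of $0,\dots,m-1$. The fraction of good subsets is at most $(2m+1)\,2^{-m+O(p(U+\log m))}$.*

*Proof.* Each $\theta$ gives every input a label in $\{0,\dots,m-1\}$, or no label. This labelling is determined by the patterns and by comparisons of the outputs with $m+1$ half-integers. It is thus determined by the signs of at most $2m(m+2)2^U$ affine functions of $\theta$, and there are $2^{O(p(U+\log m))}$ labellings.

For one labelling, the number of subsets that carry each label once is a product of $m$ class sizes with sum at most $2m$. This is at most $2^m$. Finally, $\binom{2m}m\ge4^m/(2m+1)$. ∎

Let $\mathcal T$ be the event that some three agents have the same pattern in the true run.

**Lemma 4.** *Even with a free actor, role assignment fails with probability at least $\Pr(\mathcal T)/n^4$.*

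*Proof.* Assume that the actor takes values in $\{0,\dots,n-1\}$; rounding, and replacing invalid outputs by 0, cannot increase the error. Fix a pattern $\pi$, the values $x_4,\dots,x_n$, and the sum $S=x_1+x_2+x_3$. Let $Q$ be the set of $(x_1,x_2)$ for which $x_1,x_2,x_3\in[0,1)$ and agents 1, 2 and 3 all have pattern $\pi$. Suppose that $Q$ is nonempty.

With $\pi$ prescribed, the contribution of these three agents to each readout depends only on $S$ and earlier readouts. By induction, the readout vector is the same $\theta$ throughout $Q$.

Let $I$ be the interval $\{x\in[0,1):\pi(x,\theta)=\pi\}$. Any three points of $I$ with sum $S$ satisfy (1) with this $\theta$, since each $u_t(\cdot,\theta)$ is affine on $I$. Therefore

$$Q=\{(x_1,x_2):x_1,\ x_2,\ S-x_1-x_2\in I\}.$$

Let $d$ be the distance from $S/3\in I$ to the nearer endpoint of $I$. The distances of $x_1,x_2,x_3$ from that endpoint sum to $3d$, so $Q$ has area at most $9d^2/2$. Also, $Q$ contains the square $(S/3-d/2,S/3+d/2)^2$, of area $d^2$.

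For a uniform point of this square, agents 1 and 2 apply the same function to i.i.d. inputs. Their outputs then coincide with probability at least $1/n$. So the model fails on at least a fraction $2/(9n)$ of $Q$.

Integrate over $S,x_4,\dots,x_n$ and sum over $\pi$. By symmetry, agents 1, 2 and 3 share a pattern with probability at least $6\Pr(\mathcal T)/n^3$. The claim follows. ∎

Divide $[0,1)$ into $R=4^U$ equal *cells*. Say that $\theta$ *cuts* a cell if $\pi(\cdot,\theta)$ differs at its two endpoints. By convexity, the pattern is constant on an uncut cell, and each $\theta$ cuts at most $2^U$ cells, a fraction $2^{-U}$.

The set of cut cells is determined by the signs of at most $(R+1)2^U$ affine functions of $\theta$. So there are at most $2^{6U^2}$ possible *cut sets*.

**Lemma 5.** *If $1\le U\le n/21$, then $\Pr(\mathcal T)\ge2^{-28U^2-1}$.*

*Proof.* Fix $7U$ disjoint triples of agents. With probability $R^{-14U}=2^{-28U^2}$, each triple lies within one cell. Given this, the $7U$ cells are independent and uniform. The probability that some cut set contains them all is at most $2^{6U^2}2^{-7U^2}\le1/2$. Otherwise the true $\theta$ leaves one of them uncut, and $\mathcal T$ occurs. ∎

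**Proof of Theorem 2.** Generate the noise by drawing $2n$ independent values and giving a random $n$ of them to the agents. Success implies that this subset is good. Lemma 3 and $\delta\le1/3$ give $p(U+\log n)=\Omega(n)$. As $p\le U$, we get $U=\Omega(\sqrt n)$, and then $pU=\Omega(n)$. This argument uses neither the law of the noise nor the way $\theta$ is computed.

If $U\le n/21$, Lemmas 4 and 5 give

$$L\le28U^2+5\log n+1.\tag{2}$$

In that case $n+L=O(U^2)$, which completes the proof. ∎

### B.3 Theorem 3

*Proof.* First give the agents distinct $b$-bit names $q_i$. One option is to take the first $b=\lceil2L\rceil$ digits of $x_i$, which collide with probability at most $\delta/2$. The other is to count the agents by a readout and run the splitter of Theorem 1 on a single group, with $b=\lceil\log n\rceil$.

Choose an affine map $\varphi$ that sends the finite observation set injectively into $(0,1)$. With $O(b)$ further units, including one aggregation and one readout, compute

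$$\rho_i=\varphi(o_i)+\sum_{j\in N(i)}2^{q_j},\qquad Z=\sum_i\rho_iB^{q_i}.$$

The polynomial $\sum_i\rho_iX^{q_i}$ determines the named graph. Its nonzero terms give the names, the fractional part of $\rho_i$ gives $o_i$, and the integer part gives the names in $N(i)$. There are finitely many named graphs, so some constant $B$ gives all these polynomials different values. For this $B$, the number $Z$ determines the named graph. Nothing so far depends on the task.

Given a task, fix one acceptable joint action for each named graph. On input $(q_i,Z)$, the actor returns the component of that action at the node named $q_i$. Since $i\mapsto q_i$ is an isomorphism onto the named graph, the joint output lies in $Y(G)$. The actor is prescribed at finitely many points, so a ReLU perceptron computes it exactly. ∎

### B.4 Theorem 4

We first treat the dependence on $n$.

**Lemma 6.** *Some Boolean invariant function on $\mathcal G_n$ requires size $U\ge\log n-O(\log\log n)$ at error $1/3$. This holds with a free actor and any additional node features chosen independently of the graph.*

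*Proof.* Let $m=\lfloor n/2\rfloor$. A graph or its complement is connected, so there are at least $2^{\binom m2}/(2\,m!)$ non-isomorphic connected graphs on $m$ nodes. Choose such graphs $G_\alpha$ for $\alpha\in\{0,1\}^b$, where $b=\Omega(n^2)$, with all observations equal. Define $f(G_\alpha\sqcup G_\beta)=\langle\alpha,\beta\rangle\bmod2$, and $f=0$ on all other isomorphism classes.

Place the two components on fixed node sets $V_1\ni1$ and $V_2$. By averaging, fix the additional features so that agent 1 outputs the right bit for at least $2/3$ of the pairs $(\alpha,\beta)$.

The *transcript* consists of this bit and the partial sums of every readout over $V_1$ and over $V_2$. The components interact only through readouts, so the pairs with a given transcript form a product set. If there are $K$ transcripts, Lindsey's lemma gives $1/3\le K2^{-b/2}$.

In vector form, $z_t=M_tu_t$. Here $M_t$ is the adjacency matrix, the all-ones matrix, or a diagonal $0/1$ matrix of ReLU activations. Also $u_t=c_t+\sum_{s<t}w_{ts}z_s$, with fixed vectors $c_t$ and scalars $w_{ts}$. Unrolling gives

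$$u_t=\sum_{J\subseteq\{1,\dots,t-1\}}M_J\,c_{t,J},$$

where $M_J$ is the product of the $M_s$, $s\in J$, in decreasing order, and the vectors $c_{t,J}$ do not depend on the graph.

The partial sums are thus determined by the rows $\mathbf 1_{V_1}^\top M_J$ and $\mathbf 1_{V_2}^\top M_J$. These comprise at most $2n2^U$ integers in $[0,n^U]$. Hence $K\le2(n^U+1)^{2n2^U}$, and $2^UU\log n=\Omega(n)$. ∎

For the dependence on $\delta$, we must rule out that a small network locates three nearby noise values and cuts between them. We divide the agents into three teams and show that the patterns are nearly constant on large product sets. On such a set the teams are independent, so they cannot avoid one another.

Let $n$ be large, $m=\lfloor n/3\rfloor$, $M=n^3$, $\eta=n^{-8}$ and $[M]=\{1,\dots,M\}$. The teams are $\{1,\dots,m\}$, $\{m+1,\dots,2m\}$ and $\{2m+1,\dots,n\}$. Write $k\in[M]^n$ accordingly as $(k^1,k^2,k^3)$. A *box* is a product of three sets, one for each team.

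**Lemma 7.** *Let $1\le U\le n$. Suppose that $f(k)$ is the sign vector of at most $n^5$ polynomials of degree at most $U$, evaluated at $X_1(k^1)+X_2(k^2)+X_3(k^3)\in\mathbb R^{U^2}$, where the $X_j$ are arbitrary maps. Then every box can be partitioned into $n^{O(U^2)}$ boxes, each with a guess for $f$, so that the guess is wrong on at most a fraction $3\eta$ of the original box.*

*Proof.* Fix any distribution on the inputs of teams 2 and 3. Define the distance between two inputs of team 1 as the probability that they give different values of $f$. Take a maximal set $\mathcal N$ with pairwise distances above $\eta$.

Since $|\mathcal N|\le M^n$, a union bound shows that some $s=\lceil2n\ln M/\eta\rceil$ samples distinguish all pairs in $\mathcal N$. Thus $|\mathcal N|$ is at most the number of sign vectors of $sn^5$ polynomials of degree at most $U$ in $X_1$. This is $n^{O(U^2)}$.

By maximality, rounding team 1's input to a nearest member of $\mathcal N$ changes $f$ with probability at most $\eta$. Starting from the uniform distribution on the box, round the three teams in turn. At each step use the current distribution of the other two, which remains independent of the team being rounded. The fibres of the three roundings give the boxes, and the guess is $f$ at the rounded input. ∎

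**Lemma 8.** *There is a constant $c>0$ such that, in the setting of Section B.2, if $n$ is large, $U\ge100$ and $U^3\log n\le cn$, then $\Pr(\mathcal T)\ge16^{-U}/80$.*

*Proof.* Independently and uniformly draw cells $\kappa_1,\dots,\kappa_M\in\{0,\dots,R-1\}$, offsets $r_1,\dots,r_n\in[0,1)$, and $k\in[M]^n$. Run the network on

$$x_i=(\kappa_{k_i}+r_i)/R.$$

Call $\kappa$ *typical* if every cut set contains $\kappa_l$ for at most $M/10$ indices $l$. This fails with probability at most $2^{6U^2}2^M2^{-UM/10}\le1/2$. Fix a typical $\kappa$ and any $r$.

Let $P$ consist of the at most $nM$ possible noise values and the endpoints of the cells $\kappa_l$. Let $\tau(k)$ list the patterns of the points of $P$ under the true readouts. It determines which indices $l$ have their cell cut.

*Step 1: $\tau$ is nearly constant on boxes.* We process the ReLU units in order. We maintain a partition into boxes, each with a guess for the pattern bits on $P$ processed so far.

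Consider one box and the next ReLU unit $t$. Impose the guessed bits on the earlier ReLU units, making each the identity or zero. Agent $i$'s summand in each earlier readout is then affine in the preceding readouts, with coefficients that depend only on $i$ and $k_i$. So in this modified run,

$$\theta_s=X_{s0}+\sum_{s'<s}X_{ss'}\theta_{s'}.$$

The vector $X$ has at most $U^2$ coordinates and is a sum of contributions of the three teams. It follows that the argument of unit $t$ at each point of $P$ is a polynomial of degree at most $U$ in $X$. Apply Lemma 7 to these polynomials. Whenever the earlier guesses are right, their signs give the true next bits.

We end with $K=n^{O(U^3)}$ boxes. By a union bound, the guess for $\tau(k)$ is wrong with probability at most $3U\eta$.

*Step 2: large boxes contain collisions.* Discard the boxes of measure below $1/(4K)$, and those on which the guess is never right. The rest have total measure at least $1/2$. In a remaining box the guess declares at most $M/10$ indices cut.

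Let $\mu_i$ be the law of $k_i$ in such a box. By subadditivity of entropy, for small enough $c$,

$$\sum_i\mathrm{KL}(\mu_i\,\|\,\mathrm{uniform})\le\ln(4K)\le m/100.$$

Hence at least half of the triples $(j,m+j,2m+j)$, $1\le j\le m$, have all three divergences at most $1/50$. By Pinsker's inequality, their laws are within $1/10$ of uniform in total variation.

For such a triple put $w(l)=\min\{\mu_j(l),\mu_{m+j}(l),\mu_{2m+j}(l),1/M\}$. Then $w$ has total mass at least $7/10$, and mass at least $3/5$ on the indices declared uncut. The three agents are independent within the box. They therefore share an index declared uncut with probability at least

$$\sum_{l\text{ declared uncut}}w(l)^3\ge\frac{(3/5)^3}{M^2}\ge\frac1{5M^2}.$$

Averaged over all boxes and all $j$, this probability is at least $1/(20M^2)$.

*Step 3: return to independent noise.* Let $C_j$ be the event that triple $j$ shares an index and that $k$ has no other coincidence. The probability that the triple shares an index and another coincidence occurs is at most $n^2M^{-3}$. Both this and $3U\eta$ are $o(M^{-2})$.

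So, for our fixed $\kappa$ and $r$, the average over $j$ of $\Pr(C_j\cap\mathcal T)$ is at least $1/(40M^2)$. Now average over $\kappa$ and $r$, and use $\Pr(C_j)\le M^{-2}$. Some $j$ has $\Pr(\mathcal T\mid C_j)\ge1/80$.

Given $C_j$, the vector $x$ is distributed as independent uniform noise conditioned on triple $j$ lying in one cell. Under independent noise, that condition has probability $R^{-2}=16^{-U}$. ∎

**Proof of Theorem 4.** Let the task be role assignment on the edgeless $n$-node graph, and the function of Lemma 6 on all other graphs. Lemma 6 gives $U=\Omega(\log n)$, so $U\ge100$ for large $n$.

If $U^3\log n\le cn$, Lemmas 4 and 8 give $L\le4U+5\log n+7=O(U)$. Hence $U=\Omega(\min\{L,(n/\log n)^{1/3}\})$.

If $U\le n/21$, then (2), which also holds for free actors, gives $L=O(U^2)$. Hence $U=\Omega(\min\{\sqrt L,n\})$. ∎

### B.5 Theorem 5

*Proof.* (1) In a splitting instance, each ID is absent or carries a pair $(a,s)$. There are thus at most $(n^2+1)^n$ instances. Apply Theorem 1 with $\delta=\frac13(n^2+1)^{-n}$, so that $L=O(n\log n)$. By a union bound, there are values $\xi_0,\dots,\xi_{n-1}$ such that the splitter succeeds on every instance when the agent with ID $j$ uses noise $\xi_j$. Read $\xi_j$ from a table. The total size is $O(\sqrt n\log^{5/2}n)$.

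For the lower bound, let $m=\lfloor n/2\rfloor$ and use the IDs $0,\dots,2m-1$. Any $m$ of them may form the group $(0,m)$, with the rest forming $(m,m)$. So every $m$-subset of the inputs $(0,m,j)$, $j<2m$, is good. Lemma 3 gives $U=\Omega(\sqrt n)$.

(2) For the upper bound, use the IDs as names in the proof of Theorem 3. The lower bound is Lemma 6.

Finally, an affine map turns one-hot IDs into integers, and neither lower bound depends on how the IDs are encoded. ∎
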